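# Convergence of the whole sequence in the Bregman proximal point method for quasi-equilibrium problems with moving right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bregman proximal point method of Dias Júnior, Santos and Souza for quasi-equilibrium problems in $\mathbb R^n$. They showed that its cluster points are solutions when the bifunction is continuous and monotone, the constraint map is Mosco continuous, and the problems with frozen constraints have a common solution. Under these assumptions, we prove that the whole sequence converges if the constraints are finitely many convex inequalities with continuously moving right-hand sides and a constraint qualification holds. For conic inequalities satisfying Slater's condition, convergence holds for all such problems if and only if the cone is polyhedral. For general constraint maps, every continuum in a Bregman sphere, interior to the underlying set, occurs as a cluster set. For piecewise affine operators and polyhedral constraints with fixed normals, a Minty condition can replace monotonicity.

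*2020 Mathematics Subject Classification.* 90C33, 65K15, 47J25.

*Key words and phrases.* Quasi-equilibrium problem, proximal point method, Bregman distance, convergence of iterates, polyhedral cone.

## 1. Introduction

Given a closed convex set $X\subset\mathbb R^n$ and a bifunction $f:X\times X\to\mathbb R$ vanishing on the diagonal, the equilibrium problem asks for $x^*\in X$ with $f(x^*,y)\ge0$ for all $y\in X$; see Blum and Oettli [4]. Proximal point methods for this problem were developed by Moudafi [12] and Iusem and Sosa [11], and with Bregman distances by Burachik and Kassay [5].

In a quasi-equilibrium problem (QEP) the feasible set depends on the unknown. One looks for
$$x^*\in C(x^*)\quad\text{with}\quad f(x^*,y)\ge0\quad\forall y\in C(x^*),\tag{1.1}$$
where $C(x)\subset X$. We write $S_{QEP}(f,C)$ for the solution set. Santos and Souza [17] extended the proximal point method to (1.1). In the Bregman version of Dias Júnior, Santos and Souza [6], the iterate $x^{k+1}$ solves the equilibrium problem on $C(x^k)$ for
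$$f_k(x,y)=f(x,y)+\gamma_k\langle\nabla\varphi(x)-\nabla\varphi(x^k),y-x\rangle.\tag{1.2}$$
Their main result [6, Theorem 3.9] says that all cluster points solve (1.1). Besides convexity and continuity, it assumes that $f$ is monotone and that
$$S^*=\Big\{p\in\bigcap_{x\in X}C(x):\ f(p,y)\ge0\ \ \forall y\in\bigcup_{x\in X}C(x)\Big\}\ne\emptyset.$$

That theorem leaves open whether $\{x^k\}$ converges. The classical Fejér argument applies if a cluster point belongs to $S^*$. However, $S^*$ may be a single point while the solution set is large.

Later work treats projected solutions. Aussel, Jauny, Sultana and Valecha [2] analyze a proximal method under $S^*\neq\emptyset$. Following Nesterov and Scrimali [13], they also give a linearly convergent method under strong monotonicity and a contraction condition. Osward, Soe and Vetrivel [14] state convergence results for Bregman versions, with linear rates under relative strong monotonicity. For nonmonotone problems, Van, Strodiot, Nguyen and Vuong [19] use a different, extragradient-type algorithm. On the abstract side, Bauschke, Dao and Moursi [3] show that a Euclidean Fejér monotone sequence with vanishing steps converges if the target set has codimension one, and may diverge in codimension two.

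Our purpose is to decide when the iteration (1.2) itself converges, without strengthening monotonicity or requiring $S^*$ to be large. Under the hypotheses of [6], we prove the following.

1. The whole sequence converges if
$$C(x)=\{y\in X:\ g_i(y)\le b_i(x),\ i=1,\dots,m\},\tag{1.3}$$
where the $g_i$ are continuous and convex, the $b_i$ are continuous, and a constraint qualification holds at one cluster point. Theorem 3.6 proves this for a larger class of maps. Moving right-hand sides are a standard model (see [7]), and they arise in games with additively separable shared constraints.
2. Let the inequalities be taken in the order of a closed convex cone with nonempty interior, and assume Slater's condition. Convergence holds for all such problems exactly when the cone is polyhedral (Theorem 4.3).
3. Some structure is needed. For every admissible $\varphi$, each compact connected subset of a Bregman sphere that lies in $\operatorname{int}X$ is the cluster set for some problem with $f=0$ (Theorem 4.1).

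We also obtain the conclusion of [6, Theorem 3.9] under weaker hypotheses (Theorem 3.2), and we prove convergence for nonmonotone piecewise affine problems with a Minty point (Theorem 3.8). To our knowledge, results 1 and 2 are new even for the Euclidean method. Throughout, we retain the assumption that the frozen problems have a common solution.

Section 2 collects assumptions and tools. Section 3 contains the convergence analysis, and Section 4 shows its sharpness.

## 2. Preliminary

### 2.1. Basic concepts and tools

Let $X\subset\mathbb R^n$ be nonempty, closed and convex. We make three assumptions on the problem.

**(P1)** $f:X\times X\to\mathbb R$ is continuous, $f(x,x)=0$, and $f(x,\cdot)$ is convex for each $x\in X$.

**(P2)** The sets $C(x)\subset X$ are nonempty, closed and convex, and $C$ is M-continuous (Mosco continuous). That is, its graph is closed, and $\operatorname{dist}(y,C(x'))\to0$ as $x'\to x$ whenever $y\in C(x)$.

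**(P3)** The set
$$S^d=\Big\{p\in\bigcap_{x\in X}C(x):\ f(y,p)\le0\ \ \forall y\in\bigcup_{x\in X}C(x)\Big\}$$
is nonempty.

Condition (P3) is a dual condition of the kind used in [19]. We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$ on $X\times X$. In that case $S^*\subset S^d$, so the hypotheses of [6] imply (P1)–(P3). Monotonicity is assumed only where stated.

Vector inequalities are componentwise, and $t_+=\max\{t,0\}$. We use three classical results.

**Lemma 2.1** (Fan [8]). *Let $Y$ be nonempty, compact and convex, and let $\tilde f$ satisfy (P1) on $Y$. Then some $y\in Y$ satisfies $\tilde f(y,z)\ge0$ for all $z\in Y$.*

**Lemma 2.2.** *Let $E$ be a nonempty convex set, let $\psi,g_1,\dots,g_m:E\to\mathbb R$ be continuous and convex, and let $b\in\mathbb R^m$. There is $\mu\ge0$ with $\psi+\langle\mu,g-b\rangle\ge0$ on $E$ in each of the following cases.*

(a) *$\psi\ge0$ on $\{z\in E:g(z)\le b\}$, and $g(z_0)<b$ for some $z_0\in E$.*

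(b) *$\psi+M\sum_i(g_i-b_i)_+\ge0$ on $E$ for some $M\geq0$. Here one can take $\mu\in[0,M]^m$.*

Part (a) is the multiplier theorem [16, Section 28]. Part (b) is the minimax theorem [18] applied on $E\times[0,M]^m$.

**Lemma 2.3** (Hoffman [10]). *For each matrix $A$ with rows $A_i$ there is $\kappa$ such that*
$$\operatorname{dist}(z,\{y:Ay\le b\})\le\kappa\sum_i(\langle A_i,z\rangle-b_i)_+$$
*for all $z$ and all $b$ for which the polyhedron is nonempty.*

### 2.2. Bregman distances

Let $\varphi$ be proper, lower semicontinuous and convex. We assume that it is strictly convex and continuously differentiable on $\operatorname{int}\operatorname{dom}\varphi$, and that this set contains $X$. Put
$$D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle.$$
Of the four further conditions on $\varphi$ in [6], we keep only the first.

**(B)** The set $\{x\in X:D_\varphi(z,x)\le\alpha\}$ is bounded for all $z\in X$ and $\alpha\geq0$.

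For $x,y,z\in X$ we have the three point identity
$$D_\varphi(z,x)-D_\varphi(z,y)=D_\varphi(y,x)+\langle\nabla\varphi(x)-\nabla\varphi(y),y-z\rangle.\tag{2.1}$$
The function $D_\varphi$ is continuous on $X\times X$ and positive off the diagonal. Hence, for each compact $Y\subset X$ and each $\delta>0$, there is $\alpha>0$ such that
$$x,y\in Y,\quad D_\varphi(x,y)<\alpha\quad\Longrightarrow\quad\|x-y\|<\delta.\tag{2.2}$$

## 3. Convergence of the Bregman regularized PPM

The assumptions of Section 2 are in force, and we fix $p\in S^d$. The method is [6, Algorithm 3.2]. We omit its stopping test $x^{k+1}=x^k$, which can only be met at a solution.

**Algorithm 3.1** (Bregman PPM).

*Step 0.* Fix $x^0\in X$ and a bounded sequence $\{\gamma_k\}\subset(0,\infty)$.

*Step 1.* For $k=0,1,\dots$, find $x^{k+1}\in C(x^k)$ with $f_k(x^{k+1},z)\ge0$ for all $z\in C(x^k)$.

Set
$$s^k=\nabla\varphi(x^k)-\nabla\varphi(x^{k+1}),\qquad\varepsilon_k=\langle s^k,x^{k+1}-p\rangle.$$
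The inequality in Step 1 then reads
$$f(x^{k+1},z)\ge\gamma_k\langle s^k,z-x^{k+1}\rangle\qquad\forall z\in C(x^k).\tag{3.1}$$

We first record what holds for every $C$. The estimates and the identification of cluster points follow [6].

**Theorem 3.2.** *Step 1 always has a solution, which is unique if $f$ is monotone. Every sequence generated by Algorithm 3.1 has the following properties.*

(i) *$\{x^k\}$ is bounded, $x^{k+1}-x^k\to0$ and $s^k\to0$.*

(ii) *$\varepsilon_k\ge0$ and $\sum_k\varepsilon_k<\infty$.*

(iii) *The cluster set is a nonempty compact connected subset of $S_{QEP}(f,C)$ on which $D_\varphi(p,\cdot)$ is constant.*

*Proof.* Given $x^k$, use (B) to choose a closed ball $U$ whose interior contains $\{y\in X:D_\varphi(p,y)\le D_\varphi(p,x^k)\}$. Lemma 2.1 gives $y\in C(x^k)\cap U$ with $f_k(y,\cdot)\ge0$ on $C(x^k)\cap U$. Testing with $p$, and using $f(y,p)\le0$ and (2.1), we get $D_\varphi(p,y)\le D_\varphi(p,x^k)$. Thus $y\in\operatorname{int}U$. So $y$ is a local, and therefore global, minimizer of the convex function $f_k(y,\cdot)$ on $C(x^k)$, and it solves Step 1.

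If $f$ is monotone and $y,y'$ both solve Step 1, then
$$0\le f_k(y,y')+f_k(y',y)\le-\gamma_k\langle\nabla\varphi(y)-\nabla\varphi(y'),y-y'\rangle,$$
which forces $y=y'$.

Taking $z=p$ in (3.1) gives $\varepsilon_k\ge0$. By (2.1),
$$D_\varphi(p,x^k)-D_\varphi(p,x^{k+1})=D_\varphi(x^{k+1},x^k)+\varepsilon_k.$$
Hence $D_\varphi(p,x^k)$ decreases to a limit, and both terms on the right are summable. This proves (ii). Assertion (i) follows from (B), (2.2) and the uniform continuity of $\nabla\varphi$ on compact subsets of $X$.

By (i) and Ostrowski's theorem [3, Corollary 2.7], the cluster set is compact and connected. On it, $D_\varphi(p,\cdot)$ equals $\lim_kD_\varphi(p,x^k)$. Let $x^{k_j}\to\hat x$. Then $x^{k_j+1}\to\hat x$, so $\hat x\in C(\hat x)$. Given $z\in C(\hat x)$, choose $z^j\in C(x^{k_j})$ with $z^j\to z$. Passing to the limit in (3.1) gives $f(\hat x,z)\ge0$. ∎

To prove convergence, we show that near a cluster point the increase of the Bregman distance to that point is bounded by a multiple of $\varepsilon_k$. This way of trapping a sequence is related to the analysis of block-iterative projections by Aharoni and Censor [1].

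**Proposition 3.3.** *Let $\hat x$ be a cluster point and $c\ge0$. Suppose that there is no infinite set $N$ of indices such that $x^k\to\hat x$ along $N$ and*
$$\langle s^k,\hat x-x^{k+1}\rangle>c\,\varepsilon_k\qquad\forall k\in N.\tag{3.2}$$
*Then $x^k\to\hat x$.*

*Proof.* By hypothesis there are $\delta_0>0$ and $k_0$ such that $\langle s^k,\hat x-x^{k+1}\rangle\le c\varepsilon_k$ whenever $k\ge k_0$ and $\|x^k-\hat x\|<\delta_0$. For these $k$, (2.1) gives
$$D_\varphi(\hat x,x^{k+1})\le D_\varphi(\hat x,x^k)+c\varepsilon_k.$$
Let $0<\delta\le\delta_0$, and take $\alpha$ from (2.2) with $Y$ the closure of $\{x^k\}$. Choose $l\ge k_0$ with $D_\varphi(\hat x,x^l)+c\sum_{i\ge l}\varepsilon_i<\alpha$. By induction on $k\ge l$,
$$D_\varphi(\hat x,x^k)\le D_\varphi(\hat x,x^l)+c\sum_{i=l}^{k-1}\varepsilon_i<\alpha\qquad\text{and}\qquad\|x^k-\hat x\|<\delta.$$
As $\delta$ can be arbitrarily small, the result follows. ∎

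We now consider constraint maps of the form
$$C(x)=\{y\in E(x):\ g(y)\le b(x)\}.\tag{3.3}$$
Here each $E(x)\subset X$ is convex, $g,b:X\to\mathbb R^m$ are continuous, and each $g_i$ is convex. We allow $m=0$. The map $E$ carries constraints that do not have the form (1.3).

**Definition 3.4.** The map $E$ is *radially stable* at $\hat x$, with respect to $p$, if the following hold.

**(R1)** For each $z\in E(\hat x)$ and $t\in(0,1)$, we have $p+t(z-p)\in E(x)$ for all $x\in X$ near $\hat x$.

**(R2)** For all $x\in X$ near $\hat x$ and each $y\in E(x)$, there is $t\in(0,1]$ with $p+t(y-p)\in E(\hat x)$.

The constant map $E\equiv X$ is radially stable everywhere.

**Definition 3.5.** The problem is *qualified* at $\hat x$ if one of the following holds.

**(Q1)** Some $\bar z\in E(\hat x)$ satisfies $g(\bar z)<b(\hat x)$. This is automatic if $m=0$.

**(Q2)** There are an open ball $U$ about $\hat x$ and $\kappa>0$ such that, for all $x\in X\cap U$, the function $f(x,\cdot)$ is $\kappa$-Lipschitz on $X\cap U$ and
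$$\operatorname{dist}(z,C(x))\le\kappa\sum_i(g_i(z)-b_i(x))_+\qquad\forall z\in E(x)\cap U.$$

We can now state the main theorem.

**Theorem 3.6.** *Let $f$ be monotone, let $C$ have the form (3.3), and let $\{x^k\}$ be generated by Algorithm 3.1. Suppose that at some cluster point $\hat x$ the map $E$ is radially stable and the problem is qualified. Then the whole sequence converges to $\hat x\in S_{QEP}(f,C)$.*

*Proof.* Subtracting $g(p)$ from $g$ and $b$, we may assume $g(p)=0$. Since $p\in C(x)$, we then have $b(x)\ge0$ for all $x\in X$. Write $y^k=x^{k+1}$, $b^k=b(x^k)$ and $\hat b=b(\hat x)$.

We apply Proposition 3.3 with $c=3$. Suppose that $x^k\to\hat x$ along an infinite set $N$ on which (3.2) holds with $c=3$. From now on, $k$ is a sufficiently large element of $N$. By Theorem 3.2, $y^k\to\hat x$ and $\gamma_ks^k\to0$.

*Step 1: bounded multipliers.* We claim that there is a bounded sequence $\mu^k\ge0$ with
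$$f(y^k,z)+\langle\mu^k,g(z)-b^k\rangle\ge\gamma_k\langle s^k,z-y^k\rangle\qquad\forall z\in E(x^k).\tag{3.4}$$
By (3.1), the convex function $\psi_k(z)=f(y^k,z)-\gamma_k\langle s^k,z-y^k\rangle$ is nonnegative on $C(x^k)$. It vanishes at $y^k$.

Assume (Q1). For $t<1$ close to $1$, the point $z_0=p+t(\bar z-p)$ satisfies $g(z_0)<\hat b$. By (R1) and the continuity of $b$, there is $\theta>0$ such that $z_0\in E(x^k)$ and $g_i(z_0)\le b_i^k-\theta$ for all $i$. Lemma 2.2(a) gives (3.4). Taking $z=z_0$ there yields $\theta\sum_i\mu_i^k\le\psi_k(z_0)$, and the right side is bounded.

Assume (Q2). Then $\psi_k$ is $(\kappa+1)$-Lipschitz on $X\cap U$. If $z\in E(x^k)$ is close to $y^k$, both $z$ and its projection onto $C(x^k)$ lie in $U$. Therefore
$$\psi_k(z)+\kappa(\kappa+1)\sum_i(g_i(z)-b_i^k)_+\ge0.$$
The left side is convex and vanishes at $y^k$, so the inequality holds on all of $E(x^k)$. Lemma 2.2(b) proves the claim.

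*Step 2: comparison with the limit.* Shrinking $N$, we may assume $\mu^k\to\mu\ge0$. Put $\sigma_k=\langle\mu^k,b^k\rangle$. Taking $z=p$ in (3.4) and using $f(y^k,p)\le0$, we obtain
$$0\le\sigma_k\le\gamma_k\varepsilon_k.\tag{3.5}$$
A convergent sequence of nonnegative numbers is eventually at least half its limit. Since there are finitely many components, $\mu\le2\mu^k$ and $\hat b\le2b^k$. Consequently
$$\langle\mu,b^k\rangle\le2\sigma_k,\qquad\langle\mu^k,\hat b\rangle\le2\sigma_k.\tag{3.6}$$

*Step 3: a bound for $f(y^k,\hat x)$.* Consider the convex function $\ell(z)=f(\hat x,z)+\langle\mu,g(z)\rangle$ on $X$. Let $z\in E(\hat x)$ and $t\in(0,1)$. By (R1) we may use $p+t(z-p)$ in (3.4). Letting $k\to\infty$ and then $t\to1$, we find
$$\ell(z)\ge\langle\mu,\hat b\rangle\ge0\qquad\forall z\in E(\hat x).$$
Also $\ell(p)=f(\hat x,p)\le0$, because $\hat x\in C(\hat x)$. By (R2) there is $t_k\in(0,1]$ with
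$$0\le\ell\big(p+t_k(y^k-p)\big)\le t_k\,\ell(y^k).$$
Thus $\ell(y^k)\ge0$. Monotonicity, the inequality $g(y^k)\le b^k$ and (3.6) now give
$$f(y^k,\hat x)\le-f(\hat x,y^k)\le\langle\mu,g(y^k)\rangle\le\langle\mu,b^k\rangle\le2\sigma_k.\tag{3.7}$$

*Step 4: conclusion.* By (R1), the midpoint $z=\frac12(p+\hat x)$ belongs to $E(x^k)$. Convexity, (3.6) and (3.7) yield
$$f(y^k,z)\le\tfrac12f(y^k,\hat x)\le\sigma_k,\qquad\langle\mu^k,g(z)\rangle\le\tfrac12\langle\mu^k,\hat b\rangle\le\sigma_k.$$
Inserting this $z$ in (3.4) and using (3.5), we get
$$\frac{\gamma_k}{2}\big(\langle s^k,\hat x-y^k\rangle-\varepsilon_k\big)\le\sigma_k+\sigma_k-\sigma_k\le\gamma_k\varepsilon_k.$$
Hence $\langle s^k,\hat x-y^k\rangle\le3\varepsilon_k$, which contradicts (3.2). ∎

**Corollary 3.7.** *Let $f$ be monotone, and let $g,b$ be as in (3.3). The whole sequence generated by Algorithm 3.1 converges to a solution in each of the following cases.*

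(a) *$C$ has the form (1.3), and for each $x\in X$ there is $y\in X$ with $g(y)<b(x)$.*

(b) *More generally, $C(x)=\{y\in X:g(y)\le b(x),\ h(x,y)\le0\}$, and each $C(x)$ contains a point $y$ with $g(y)<b(x)$. Here $h:X\times X\to\mathbb R$ is continuous and convex in $y$, and $h(x,p)<0$ for all $x$.*

(c) *$X$ is polyhedral, $C(x)=\{y\in X:Ay\le b(x)\}$, and $f$ is Lipschitz in its second variable, uniformly on bounded subsets of $X\times X$.*

(d) *$p\in\operatorname{int}C(\hat x)$ for some cluster point $\hat x$.*

(e) *The graph of $C$ is convex, and some cluster point $\hat x$ lies in the relative interior of $X$.*

*Proof.* In (a) and (c), take $E\equiv X$. Then (Q1) holds in (a), and (Q2) holds in (c) by Lemma 2.3.

In (b), take $E(x)=\{y\in X:h(x,y)\le0\}$, so that (Q1) holds. For $z\in E(\hat x)$ and $t\in(0,1)$, convexity gives $h(\hat x,p+t(z-p))<0$, and continuity gives (R1). For any $y\in X$ we have $h(\hat x,p+t(y-p))<0$ when $t>0$ is small. This gives (R2).

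In (d) and (e), take $E=C$ and $m=0$. In (d), (R2) is clear. The point $p+t(z-p)$ in (R1) is interior to a simplex with vertices in $C(\hat x)$. By (P2), these vertices are approximated by points of $C(x)$ as $x\to\hat x$, and (R1) follows.

In (e), let $z\in C(\hat x)$ and $t\in(0,1)$. Every $x\in X$ near $\hat x$ can be written as $t\hat x+(1-t)x'$ with $x'\in X$. Since $p\in C(x')$, we get $tz+(1-t)p\in C(x)$, which is (R1). For $x$ near $\hat x$ we also have $2\hat x-x\in X$ and $p\in C(2\hat x-x)$. Hence $\frac12(p+y)\in C(\hat x)$ for all $y\in C(x)$, which is (R2). ∎

Case (c) allows moving equality constraints. In general, the limit need not belong to $S^*$. For instance, take $X=\mathbb R^n$, $f=0$ and
$$C(x)=\big\{y:\ |y_i|\le|x_i|/\max\{1,\|x\|^{1/2}\},\ i=1,\dots,n\big\}.$$
Then $S^*=\{0\}$, the solution set is the closed unit ball, and the Euclidean method converges to $x^0/\|x^0\|$ whenever $\|x^0\|>1$.

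For piecewise affine data we can dispense with monotonicity. The proof uses the local structure of polyhedral multifunctions, in the spirit of Robinson [15].

**Theorem 3.8.** *Let $X$ be polyhedral, $C(x)=\{y\in X:Ay\le b(x)\}$ and $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is continuous and its graph is a finite union of polyhedra. Suppose that $p\in S^d$ satisfies $\langle F(y),y-p\rangle\ge0$ for all $y\in X$. Then every sequence generated by Algorithm 3.1 converges to a solution.*

*Proof.* Let $N_X(y)$ be the normal cone of $X$ at $y$. Let $\Gamma$ be the set of pairs $(y,v)$ with $y\in X$ and
$$v\in F(y)+N_X(y)+\operatorname{cone}\{A_i:\langle A_i,y-p\rangle\ge0\},$$
where the convex cone generated by the empty set is $\{0\}$. Splitting according to a piece of $F$, a face of $X$ and a subset of the rows shows that $\Gamma$ is a finite union of closed convex polyhedra. Moreover, $\langle v,y-p\rangle\ge0$ on $\Gamma$.

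By (3.1), the vector $\gamma_ks^k-F(x^{k+1})$ is normal to the polyhedron $C(x^k)$ at $x^{k+1}$. Each active row satisfies $\langle A_i,x^{k+1}\rangle=b_i(x^k)\ge\langle A_i,p\rangle$. Hence $(x^{k+1},\gamma_ks^k)\in\Gamma$.

Let $x^k\to\hat x$ along an infinite set $N$, and put $q=(\hat x,0)$. A polyhedron that misses $q$ misses a neighborhood of $q$. A polyhedron that contains $q$ contains $2q'-q$ for each of its points $q'$ close enough to $q$. Therefore $(2x^{k+1}-\hat x,2\gamma_ks^k)\in\Gamma$ for large $k\in N$. It follows that
$$\langle s^k,2x^{k+1}-\hat x-p\rangle\ge0,$$
that is, $\langle s^k,\hat x-x^{k+1}\rangle\le\varepsilon_k$. Proposition 3.3 applies with $c=1$. ∎

## 4. Illustration of sharpness

### 4.1. General constraint maps

The next theorem is a converse to Theorem 3.2(iii). It develops the circular Fejér monotone sequence of [3, Example 2.10].

**Theorem 4.1.** *Let $X$ and $\varphi$ be as in Section 2, let $p\in X$ and let $r>0$. Let $\Omega\subset\operatorname{int}X$ be nonempty, compact and connected, with $D_\varphi(p,\cdot)=r$ on $\Omega$. Then there are a continuous map $T:X\to X$ and a point $x^0\in X$ such that, for*
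$$f=0,\qquad C(x)=[p,T(x)],$$
*the sequence generated by Algorithm 3.1 has cluster set $\Omega$ for every choice of $\{\gamma_k\}$. This problem is monotone, satisfies (P1)–(P3), and has $p\in S^*$.*

*Proof.* The last assertion is immediate. By invariance of domain, $\nabla\varphi$ maps $\operatorname{int}X$ homeomorphically onto an open set $W$. With $\varphi^*$ the convex conjugate, put
$$H(\xi)=\varphi^*(\xi)-\langle\xi,p\rangle+\varphi(p).$$
For $x\in X$ we have $H(\nabla\varphi(x))=D_\varphi(p,x)$ and $x-p\in\partial H(\nabla\varphi(x))$. Thus $\partial H$ has a continuous selection on $W$. So $H$ is $C^1$ there, with $\nabla H(\nabla\varphi(x))=x-p$.

Let $\pi=\nabla\varphi(p)$ and $\Omega'=\nabla\varphi(\Omega)$. Since $H$ is convex and $H(\pi)=0$, the equation
$$H(\pi+t(\omega-\pi))=\rho$$
has at most one solution $t>0$ when $\rho>0$. For $(\omega,\rho)\in\Omega'\times\{r\}$ the solution is $t=1$, and the derivative in $t$ there is $\langle\nabla H(\omega),\omega-\pi\rangle\ge r$. The local solutions given by the implicit function theorem therefore fit together. They define a $C^1$ map $\Pi$ from a neighborhood of $\Omega'\times\{r\}$ into $W$ with
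$$H(\Pi(\omega,\rho))=\rho,\qquad\Pi(\omega,r)=\omega\quad\text{for }\omega\in\Omega'.$$

Because $\Omega'$ is compact and connected, we can concatenate $1/l$-chains passing through finite $1/l$-nets, for $l=1,2,\dots$. This gives points $\omega_j\in\Omega'$ with $\omega_{j+1}-\omega_j\to0$ and cluster set $\Omega'$. Let $\omega(\tau)$ be their piecewise affine interpolation, with $\omega(j)=\omega_j$. For large $\tau$ set
$$\xi(\tau)=\Pi(\omega(\tau),r+1/\tau).$$
Then $\max_{\tau\in[j,j+1]}\|\xi(\tau)-\omega_j\|\to0$.

On each interval $[j,j+1]$ the curve $\xi$ is $C^1$, and $\langle\nabla H(\xi(\tau)),\dot\xi(\tau)\rangle=-\tau^{-2}$. By uniform continuity, $\langle\nabla H(\xi(\tau')),\dot\xi(\tau)\rangle<0$ for sufficiently close $\tau,\tau'$ in that interval. Subdivide each interval finely enough, list all nodes as $\tau_0<\tau_1<\cdots$, and define $x^k\in\operatorname{int}X$ by $\nabla\varphi(x^k)=\xi(\tau_k)$. Integration over $[\tau_k,\tau_{k+1}]$, with $\tau'=\tau_{k+1}$, gives
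$$\langle\nabla\varphi(x^k)-\nabla\varphi(x^{k+1}),x^{k+1}-p\rangle>0.\tag{4.1}$$

The sequence $\{x^k\}$ has cluster set $\Omega$, and $x^{k+1}-x^k\to0$. Its terms are distinct and lie outside $\Omega$, since $D_\varphi(p,x^k)=r+1/\tau_k$. Hence the map given by $T(x^k)=x^{k+1}$ and by $T(x)=x$ on $\Omega$ is continuous on the compact set $\Omega\cup\{x^k:k\ge0\}$. Extend it to $X$ by Tietze's theorem and compose with the projection onto $X$.

Now $C(x^k)=[p,x^{k+1}]$, and (4.1) implies (3.1). By the uniqueness in Theorem 3.2, $\{x^k\}$ is the sequence generated from $x^0$. ∎

### 4.2. Conic constraints

The remaining examples follow a fixed polygonal path in $\mathbb R^2$. Define
$$U_j=\frac{j+2}{j+1}(\cos\theta_j,\sin\theta_j),\qquad\theta_j=\sin\log(j+2)\qquad(j\ge0).$$
For $j\ge1$ put $a_j=U_{j-1}-U_j$ and $c_j=\langle a_j,U_j\rangle$. The sequence $\{U_j\}$ diverges, while $a_j\to0$ and $\|a_j\|\le4$. Since $|\theta_j-\theta_{j-1}|\le1/(j+1)$,
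$$\frac{\|U_j\|}{\|U_{j-1}\|}=1-\frac1{(j+1)^2}<\cos(\theta_j-\theta_{j-1}).$$
Thus $0<c_j\le8$ and $c_j\to0$. Every $u=(u_1,u_2)\in[U_{j-1},U_j]$ satisfies
$$\|u\|\le2,\qquad u_1\ge\tfrac12,\qquad\langle u,a_j\rangle\ge c_j.\tag{4.2}$$

For a closed convex cone $K\subset\mathbb R^m$, let $K^*=\{\nu:\langle\nu,w\rangle\ge0\ \forall w\in K\}$. We write points of $\mathbb R^2\times\mathbb R^2\times\mathbb R^m$ as $x=(u,z,w)$.

**Lemma 4.2.** *Suppose that $e\in\mathbb R^m$, $d_j\in K$ and $\mu_j\in K^*$ satisfy, for all $j\geq1$,*
$$\langle\mu_j,e\rangle\le1,\qquad\langle\mu_j,d_j\rangle\le c_j/3,\qquad\langle\mu_j,d_i\rangle\ge9\quad(1\le i<j).\tag{4.3}$$
*Then there are a compact convex set $Z\subset\mathbb R^2\times\mathbb R^m$ containing $0$ and $\bar P=((-4,0),-e)$, and a continuous map $b:X\to K$ on $X=\mathbb R^2\times Z$, with the following property. For*
$$f(x,x')=\langle z,u'\rangle-\langle u,z'\rangle,\qquad C(x)=\{x'\in X:\ b(x)-w'\in K\},$$
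*Algorithm 3.1 with $\varphi=\frac12\|\cdot\|^2$ and $\gamma_k\equiv1$ generates a divergent sequence from some starting point. Here $f$ is monotone and $0\in S^*\cap S^d$.*

*Proof.* The last assertion holds because $f$ is bilinear and skew-symmetric and $b(x)\in K$.

*The set $Z$.* Put $Q_j=(a_j,d_j)$ and
$$\rho_j=\frac{\min\{1,c_j/3\}}{\max\{\|\bar P\|,\|Q_1\|,\dots,\|Q_j\|\}}\le1.$$
Let $P_0=0$ and $P_l=t_lQ_l$ for $l\ge1$. Here $t_1,t_2,\dots$ are reciprocals of positive integers, chosen successively so small that
$$\|P_l\|\le\tfrac12\min\{\rho_l,\rho_{l+1}\},\qquad(3+\|\mu_j\|)\|P_l\|\le t_jc_j/3\quad(1\le j<l).\tag{4.4}$$
Then $P_l\to0$ and $\|P_{j-1}-P_j\|\le\rho_j$. Let $Z$ be the closed convex hull of $\{\bar P,P_0,P_1,\dots\}$.

*The sequence.* Start from $x^0=(U_0,0,0)$ and proceed in stages $j=1,2,\dots$. Stage $j$ consists of $1/t_j$ steps
$$u^{k+1}=u^k-t_ja_j,\qquad(z^{k+1},w^{k+1})=P_j.$$
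It moves $u$ along the segment from $U_{j-1}$ to $U_j$. Hence $\{x^k\}$ diverges.

Consider a step of stage $j$. Put $R=(z^k,w^k)-P_j$, so that $\|R\|\le\rho_j$, and define the linear form
$$\Lambda(P)=\langle(u^{k+1},-\mu_j)+R,\ P\rangle.$$
By (4.2)–(4.4),
$$\begin{aligned}
\Lambda(P_j)&\ge t_j(c_j-c_j/3-c_j/3)=t_jc_j/3,\\
\Lambda(P_i)&\le t_i(8-9+1)=0&&(1\le i<j),\\
\Lambda(P_l)&\le(3+\|\mu_j\|)\|P_l\|\le t_jc_j/3&&(l>j),\\
\Lambda(\bar P)&\le-2+1+1=0.
\end{aligned}$$
As $\Lambda(P_0)=0$, the point $P_j$ maximizes $\Lambda$ on $Z$. Using $u^{k+1}-u^k=-z^{k+1}$, we find for $x'\in X$ that
$$f(x^{k+1},x')+\langle x^{k+1}-x^k,x'-x^{k+1}\rangle=\Lambda(P_j)-\Lambda(z',w')+\langle\mu_j,w^{k+1}-w'\rangle.\tag{4.5}$$
The right side is nonnegative whenever $w^{k+1}-w'\in K$. Thus $x^{k+1}$ solves Step 1, provided that $b(x^k)=w^{k+1}$.

*The map $b$.* Since $w^{k+1}\in K$, the expression (4.5) is nonnegative at $x'=0$. This gives $\langle x^k-x^{k+1},x^{k+1}\rangle\ge0$. As $x^{k+1}\ne x^k$, the norms $\|x^k\|$ decrease strictly.

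Define $\beta:[0,\infty)\to K$ by $\beta(\|x^k\|)=w^{k+1}$ and affine interpolation between consecutive nodes. Let $\beta$ be constant beyond $\|x^0\|$ and zero on $[0,\lim_k\|x^k\|]$. It is continuous because $w^k\to0$. The map $b(x)=\beta(\|x\|)$ has the required properties. ∎

Call a QEP a *$K$-problem* if it satisfies (P1) and (P2), $f$ is monotone, $S^*\ne\emptyset$, and
$$C(x)=\{y\in X:\ b(x)-G(y)\in K\}.$$
Here $b,G:X\to\mathbb R^m$ are continuous, and $\langle\nu,G(\cdot)\rangle$ is convex for each $\nu\in K^*$. We also require Slater's condition: for each $x\in X$ there is $y\in X$ with $b(x)-G(y)\in\operatorname{int}K$.

**Theorem 4.3.** *For a closed convex cone $K\subset\mathbb R^m$ with nonempty interior, the following are equivalent.*

(a) *$K$ is polyhedral.*

(b) *For every $K$-problem and every $\varphi$ as in Section 2.2, all sequences generated by Algorithm 3.1 converge.*

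(c) *For every $K$-problem in $\mathbb R^{m+4}$ with $f$ bilinear and $G$ linear, all sequences generated by Algorithm 3.1 with $\varphi=\frac12\|\cdot\|^2$ and $\gamma_k\equiv1$ converge.*

*Proof.* Assume (a), and write $K=\{w:\langle\nu_i,w\rangle\ge0\ \forall i\}$ with finitely many nonzero $\nu_i$. Corollary 3.7(a) applies with $g_i=\langle\nu_i,G\rangle$ and right-hand sides $\langle\nu_i,b\rangle$. This proves (b). Clearly (b) implies (c).

Suppose that $K$ is not polyhedral, and fix $e\in\operatorname{int}K$. The compact convex set $B=\{\nu\in K^*:\langle\nu,e\rangle=1\}$ generates $K^*$. It has infinitely many extreme points, since otherwise $K^*$ and $K$ would be polyhedral. Choose extreme points $\nu_l\to\nu\in B$ with $\nu_l\ne\nu$.

For $\delta\in(0,1)$ we have $\nu_l-\delta\nu\notin K^*$. Otherwise $\nu_l=\delta\nu+(1-\delta)\nu'$ with $\nu'\in B$, contrary to extremality. Hence there is $d\in K$ with
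$$0\le\langle\nu_l,d\rangle<\delta\langle\nu,d\rangle,\tag{4.6}$$
and we can scale $d$ so that $\langle\nu,d\rangle=10$.

We now choose $\mu_j$ and $d_j$ recursively. Given $d_1,\dots,d_{j-1}$ with $\langle\nu,d_i\rangle=10$, let $\mu_j=\nu_l$ with $l$ so large that $\langle\mu_j,d_i\rangle\ge9$ for all $i<j$. Let $d_j$ be the scaled vector in (4.6) for this $l$ and $\delta=c_j/30$. Then (4.3) holds, and Lemma 4.2 gives a problem with a divergent sequence.

It remains to check that this is a $K$-problem, with $G(u,z,w)=w$. The point $\bar x=(0,\bar P)$ satisfies $b(x)-G(\bar x)=b(x)+e\in\operatorname{int}K$ for all $x$, so Slater's condition holds. The graph of $C$ is closed. If $y\in C(x)$ and $t\in(0,1]$, then $(1-t)y+t\bar x$ is strictly feasible, and so it belongs to $C(x')$ for all $x'$ near $x$. This proves (P2). Hence (c) fails. ∎

In particular, the method can diverge under one second-order cone constraint of dimension at least three, or one semidefinite constraint of order at least two. What fails for these cones is the comparison $\mu\le2\mu^k$ used for (3.6). This feature of polyhedrality is akin to the characterization of Gale, Klee and Rockafellar [9].

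### 4.3. The remaining hypotheses

**Example 4.4** (The constraint qualification cannot be omitted). In Lemma 4.2 take $K=\mathbb R_+$, $e=0$, $\mu_1=1$, and
$$d_j=\frac{c_j}{3\mu_j},\qquad\mu_{j+1}=\frac9{\min_{i\le j}d_i}.$$
Then (4.3) holds, and we obtain divergence for $C(x)=\{x'\in X:w'\le b(x)\}$.

This map has a closed graph. Let $y\in C(x)$. If $b(x)=0$, then $y\in C(\tilde x)$ for all $\tilde x\in X$. If $b(x)>0$, then $\min\{1,b(\tilde x)/b(x)\}\,y$ belongs to $C(\tilde x)$ and tends to $y$ as $\tilde x\to x$. So (P2) holds. Thus Theorem 3.6 is false without a qualification, even for $E\equiv X$ and one moving linear inequality.

**Example 4.5** (Monotonicity cannot be omitted). Let $X=\mathbb R^2$ and $C\equiv X$. Since $\|U_j\|\downarrow1$ and $a_j\to0$, Tietze's theorem gives a continuous map $F_0:\mathbb R^2\to\mathbb R^2$ that vanishes on the closed unit disc and satisfies $F_0(U_j)=a_j$ for $j\ge1$. Put
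$$F(x)=F_0(x)+\big(-\langle F_0(x),x\rangle\big)_+\,x,\qquad f(x,y)=\langle F(x),y-x\rangle.$$
Then $\langle F(x),x\rangle\ge0$ for all $x$, so (P1)–(P3) hold with $p=0$. Since $c_j>0$, we have $F(U_j)=U_{j-1}-U_j$. Hence the divergent sequence $x^k=U_k$ satisfies (3.1) with $\varphi=\frac12\|\cdot\|^2$ and $\gamma_k\equiv1$.

Therefore monotonicity cannot be dropped from Theorem 3.6, and the piecewise affine map in Theorem 3.8 cannot be replaced by an arbitrary continuous one.
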